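\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\gs}{\gamma^{\sharp}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Binom}

\title{Minimax Exclusion Times of Confidence Sequences\\ for Probability Vectors}
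\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence sequence (CS) for the mean of $K$-dimensional probability vectors should discard a wrong candidate $\mv$ quickly. How wrong $\mv$ is can be measured by the Kelly rate, the growth rate of the best constant bettor against the odds $1/\mv$. At a constant Kelly rate, Cover's universal portfolio can need order $K$ rounds. This paper determines the minimax time. Consider i.i.d.\ data with Kelly rate at least $\gamma\in[1/\log K,\log K]$, candidates with $\min_j m_j\ge K^{-3}$, a level $\delta\le 1/20$, and large $K$. Among all CSs valid under a constant conditional mean, the best worst-case expected time to exclude $\mv$ is, up to powers of $\log K$,
\[
\max_{k\in\{0,1,2,\dots\}}\ \bigl(Ke^{-k\gamma}\bigr)^{\frac{k}{k+1}}\Bigl(\log\frac1\delta\Bigr)^{\frac1{k+1}}.
\]
For fixed $\gamma$ and $\delta$, this is $K\exp\{-(2+o(1))\sqrt{\gamma\log K}\}$. It is attained by a convex CS that gambles on parlays. If validity is required only for i.i.d.\ data, then for fixed $\gamma$ and $\delta$ the last expression holds with $\gamma$ replaced by the larger number $\arccosh(2e^\gamma-1)$.
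\end{abstract}

\section{Introduction}
A \emph{confidence sequence} (CS) lets an experimenter watch the data and stop at will without losing coverage. In many of its uses, the experiment ends when a particular value of the parameter has been ruled out. The cost of the experiment is then the \emph{exclusion time} of that value.

For bounded observations, some of the tightest known CSs come from gambling \citep{WR24,OJ24}. \citet{RW24} carried this approach to probability vectors. They turn each candidate mean $\mv$ into a race among $K$ horses with odds $1/\mv$, and discard $\mv$ once the universal portfolio (UP) of \citet{Cover91} has become rich. They also compare this joint strategy with an average of coordinatewise ones, and ask for constructions that are tight and tractable with few samples. The dimension has remained a central issue in later work \citep{DHVN26,AMZ26}.

The usual guarantee rests on regret. If the best constant bettor grows at rate $\gamma$, then UP excludes $\mv$ at about the time when $t\gamma$ exceeds $\frac{K}{2}\log t+\log\frac1\delta$. As $\delta\to0$ with $K$ fixed, this is optimal to first order \citep{WSJ25}. For large $K$ it says nothing until $t\gamma$ is of order $K$, and it is natural to suspect that this many observations are needed.

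This paper shows that they are not, and finds how many are. We take the worst case over all laws with Kelly rate at least $\gamma$ and all candidates with $\min_jm_j\ge K^{-3}$. For $1/\log K\le\gamma\le\log K$ and $\delta\le1/20$, we determine the minimax exclusion time up to powers of $\log K$ (Theorems~\ref{thm:parlay} and~\ref{thm:lower}). For fixed $\gamma$ and $\delta$, it is
\[
K\exp\bigl\{-(2+o(1))\sqrt{\gamma\log K}\bigr\}.
\]
So every such market can be beaten in far fewer rounds than there are horses, but the saving is never a power of $K$ in the worst case. When $\gamma$ is proportional to $\log K$, the saving becomes polynomial, with an exponent made of infinitely many linear pieces. For fixed $\gamma$ and $\delta$, we also find the exact constant in the exponent for CSs that are valid only for i.i.d.\ data (Theorem~\ref{thm:iid}). It is larger, so every gambling-based CS loses more than any power of $\log K$ to the best of these.

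Several ingredients have precedents. Mixtures of all-in strategies, and the extremal role of horse races, are central to \citet{CO96} and \citet{OC98}. Symmetric polynomials of e-values were studied by \citet{VW21} and \citet{MRSWW26}. Detection through rare large counts is familiar from sparse mixtures \citep{DJ04,AW15}, and hiding a signal among decoys is a standard device in distribution testing \citep{DK16}. The use of Chebyshev polynomials and moment matching follows \citet{VV11} and \citet{WY19}. Nearly linear lower bounds for many one-sided constraints are known in Gaussian and multinomial models \citep{BCG18,AGPRY19}. To our knowledge, the rates above and the reduction that makes them hold under arbitrary dependence between coordinates are new.

Section~\ref{sec:framework} sets up the problem and explains the formula. Section~\ref{sec:mart} treats CSs valid under a constant conditional mean, and Section~\ref{sec:iid} those valid for i.i.d.\ data. Section~\ref{sec:general} covers other bounded vectors, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

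\section{Gambling Framework and Exclusion Time}
\label{sec:framework}
\subsection{Preliminaries}
We observe $\Yv_1,\Yv_2,\dots$ in the probability simplex $\Delta^{K-1}$, with $K\ge3$ and canonical filtration $(\Fc_t)$. Fix $\delta\le1/2$. A sequence of data-dependent sets $(\Cc_t)_{t\ge1}$ is a \emph{martingale-valid} CS if
\[
\P\{\muv\in\Cc_t\ \text{for all }t\}\ge1-\delta
\]
for every process with $\E[\Yv_t\mid\Fc_{t-1}]=\muv$ for all $t$. This is the requirement of \citet{RW24}. It is an \emph{i.i.d.-valid} CS if the same holds for every i.i.d.\ process with mean $\muv$. Our lower bounds allow the sets to be nonconvex and randomized.

For a candidate $\mv$, horse $j$ pays $X_{tj}=Y_{tj}/m_j$ in round $t$, with the convention $0/0=0$. A bet $\bv\in\Delta^{K-1}$ multiplies the wealth by $\bv^\top\Xv_t$. The bet $\bv=\mv$ returns exactly $1$, and we call it \emph{cash}. When $\mv=\muv$, the wealth of any causal strategy is a nonnegative supermartingale. By the inequality of \citet{Ville39}, discarding $\mv$ when the wealth reaches $1/\delta$ gives a martingale-valid CS.

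Power is measured under i.i.d.\ data with law $P$, through the Kelly rate $\Gamma(P,\mv)$ and the exclusion time $\tau_\mv$ defined in Table~\ref{tab:notation}. The minimax exclusion time is
\[
T_{\mathrm{mart}}(K,\gamma,\delta)=\inf_{(\Cc_t)}\ \sup\bigl\{\E_P\tau_\mv:\ \Gamma(P,\mv)\ge\gamma,\ \min_jm_j\ge K^{-3}\bigr\},
\]
where the infimum is over martingale-valid CSs. We define $T_{\mathrm{iid}}$ in the same way over i.i.d.-valid CSs. Some bound on the odds is necessary, since otherwise an arbitrarily rare and large payoff could carry the whole Kelly rate.

\begin{table}[tb]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Definition\\
\midrule
$\Gamma(P,\mv)$ & $\max_{\bv\in\Delta^{K-1}}\E_P\log(\bv^\top\Xv_1)$\\
$\tau_\mv$ & $\inf\{t\ge1:\mv\notin\Cc_t\}$\\
$R$ & $1/\min_jm_j$, so that $R\ge K$ and $X_{tj}\le R$\\
$L$ & $\log(1/\delta)$\\
$(n)_k$ & $n(n-1)\cdots(n-k+1)$\\
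$c$, $C$ & positive absolute constants, which may change from line to line\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Minimax Time: Overview}
The answer is expressed by
\begin{equation}
\label{eq:T}
\T=\T(K,\gamma,L)=\max_{k\in\{0,1,2,\dots\}}\ \bigl(Ke^{-k\gamma}\bigr)^{\frac k{k+1}}L^{\frac1{k+1}}.
\end{equation}
Note that $L\le\T\le\max\{K,L\}$.

The following heuristic explains \eqref{eq:T}. Suppose that $s$ unknown horses each win with probability $1/s$ and pay $se^\gamma$. A bet that a randomly chosen horse wins $k$ prescribed rounds has expected return $se^{k\gamma}/K$. It is favorable once $se^{k\gamma}>K$. In $n$ rounds, about $s(n/s)^k$ horses win $k$ times, and the gambler needs about $L$ of them. The hardest markets have $s\approx Ke^{-k\gamma}$, so that $k$ wins are just too few and $k+1$ are needed. Solving $s(n/s)^{k+1}=L$ gives the $k$th term of \eqref{eq:T}.

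Two facts turn this into a theorem. First, for the bets that we use, every market with Kelly rate $\gamma$ is at least as favorable as such a race, up to logarithmic factors. Second, the remaining horses can act as decoys, so that no horse with fewer than $k$ wins is worth a bet.

Categorical observations are much easier. There $\Gamma(P,\mv)=D(\muv\,\|\,\mv)$, which is at most $1+\log R$ times the total variation distance. For fixed $\gamma$ and $\delta$, identity testing then rejects $\mv$ from $O(\sqrt K\log^2R)$ samples \citep{VV17}. The step from categorical to probability-vector observations thus raises the exponent of $K$ from at most $1/2$ to $1$.

\section{Martingale-Valid Confidence Sequences}
\label{sec:mart}
\subsection{Parlay CS}
A \emph{$k$-leg parlay} on horse $j$ stakes everything on $j$ in $k$ rounds chosen in advance. A \emph{ticket} consists of $r$ such parlays on disjoint sets of rounds, and holds cash in all other rounds. If a unit of wealth is spread evenly over all tickets for $n\ge kr$ rounds, it ends as
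\begin{equation}
\label{eq:parlay}
E_{n,k,r}=\frac1{K^r(n)_{kr}}\sum_{j_1,\dots,j_r\in[K]}\ \sum_{(t_{ul})}\ \prod_{u=1}^r\prod_{l=1}^kX_{t_{ul},j_u},
\end{equation}
where the inner sum is over $r\times k$ arrays of distinct rounds in $[n]$.

Divide time into consecutive epochs, where epoch $i\ge1$ has $2^i$ rounds. For $i,k\ge1$, let
\[
w_{ik}=\frac1{i(i+1)k(k+1)},\qquad r_{ik}=\Bigl\lceil L+\log\frac1{w_{ik}}\Bigr\rceil.
\]
The gambler assigns a fraction $w_{ik}$ of the initial wealth to the strategy \eqref{eq:parlay}, played on epoch $i$ with $r=r_{ik}$. If $kr_{ik}>2^i$, that fraction stays in cash. Let $\W_t(\mv)$ be the total wealth, and define
\[
\Cc_t^{\mathrm{parlay}}=\Bigl\{\mv\in\Delta^{K-1}:\ \max_{t'\le t}\W_{t'}(\mv)<\frac1\delta\Bigr\}.
\]
The construction does not depend on $\gamma$.

\begin{theorem}[Parlay CS]
\label{thm:parlay}
Let $K\ge3$ and $\delta\le1/2$.
\begin{enumerate}[label=(\alph*)]
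\item (Validity) $(\Cc_t^{\mathrm{parlay}})$ is a martingale-valid CS.
\item (Convexity) Each $\Cc_t^{\mathrm{parlay}}$ is convex.
\item (Exclusion time) If $\mv$ has positive entries and $\Gamma(P,\mv)\ge\gamma\ge1/\log K$, then
\[
\E_P\tau_\mv\le C\,\T(K,\gamma,L)\log^9R.
\]
\end{enumerate}
\end{theorem}

\subsubsection{Baselines}
The UP CS of \citet{RW24} mixes constant bettors under the Dirichlet$(\frac12,\dots,\frac12)$ prior. Its linear dependence on $K$ is real, and not an artifact of the regret bound.

\begin{proposition}
\label{prop:up}
Let $\mv$ be uniform and $0<\gamma\le\log K$. There is a law with Kelly rate $\gamma$ under which the UP CS has $\tau_\mv\ge\frac38Ke^{-\gamma}$.
\end{proposition}

For $r=1$, the wealth \eqref{eq:parlay} is an average of coordinatewise wealths:
\[
E_{n,k,1}=\frac1K\sum_{j=1}^KA_k(X_{1j},\dots,X_{nj}),
\]
where $A_k$ is the $k$th elementary symmetric polynomial divided by $\binom nk$. Such averages can have a lower asymptotic growth rate than joint bets \citep{AMZ26}. At a fixed level, however, they already attain the worst-case rate.

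\begin{proposition}
\label{prop:coord}
There are constants $C_\delta$ and $C_\delta'$, depending only on $\delta$, with the following property. Let $\Gamma(P,\mv)\ge\gamma\ge1/\log K$ and $n\ge C_\delta\T\log^{12}R$. Then, with probability at least $0.98$,
\[
\sum_{1\le k\le C_\delta'\log^2R}\frac{E_{n,k,1}}{k(k+1)}\ge\frac1\delta.
\]
\end{proposition}

The usual recursion for symmetric polynomials computes this statistic with $O_\delta(K\log^2R)$ operations per round. Tickets with $r>1$ are what give Theorem~\ref{thm:parlay} its dependence on $\delta$.

\subsection{Lower Bound}
Let $\mv^\circ$ have $m_j^\circ=K^{-3}$ for $j<K$, with the remaining mass on horse $K$.

\begin{theorem}
\label{thm:lower}
Let $K$ be larger than an absolute constant, $\delta\le1/20$, and $1/\log K\le\gamma\le\log K$. Every martingale-valid CS satisfies
\[
\sup\bigl\{\E_P\tau_{\mv^\circ}:\Gamma(P,\mv^\circ)\ge\gamma\bigr\}\ \ge\ \frac{c\,\T(K,\gamma,L)}{\log^9K}.
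\]
Together with Theorem~\ref{thm:parlay}, this gives $c\,\T/\log^9K\le T_{\mathrm{mart}}\le C\,\T\log^9K$.
\end{theorem}

Two regimes are worth spelling out.

\begin{corollary}
\label{cor:regimes}
Fix $\delta\le1/20$ and let $K\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item (Constant growth) For fixed $\gamma>0$,
\[
T_{\mathrm{mart}}=K\exp\bigl\{-2\sqrt{\gamma\log K}+O(\log\log K)\bigr\}.
\]
\item (Polynomial growth) For $\gamma=\beta\log K$ with fixed $\beta\in(0,1]$,
\[
T_{\mathrm{mart}}=K^{\alpha(\beta)+o(1)},\qquad\alpha(\beta)=\max_{k\in\{0,1,2,\dots\}}\frac k{k+1}(1-k\beta).
\]
\end{enumerate}
\end{corollary}

The exponent $\alpha$ equals $(1-\beta)/2$ for $\beta\ge1/5$, and has breakpoints at $\beta=1/5,1/11,1/19,\dots$. It is strictly below the exponent $1-\beta$ of Proposition~\ref{prop:up} for every $\beta<1$. At the lower end $\gamma=1/\log K$, the time is $K+L$ up to powers of $\log K$, so the saving has disappeared.

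\section{I.I.D.-Valid Confidence Sequences}
\label{sec:iid}
A $k$-leg parlay estimates the $k$th power of a horse's mean payoff. This power is at most $1$ under the null and about $e^{k\gamma}$ for a good horse. With i.i.d.\ data, one can estimate any polynomial of the mean payoff, including one with negative coefficients. Among the polynomials of degree $k$ bounded by $1$ on $[0,1]$, the shifted Chebyshev polynomial grows fastest outside that interval. Its growth rate at $e^\gamma$ is
\[
\gs=\arccosh(2e^\gamma-1).
\]
This replacement is exactly what independence is worth.

\begin{theorem}
\label{thm:iid}
Fix $\gamma>0$ and $\delta\le1/20$. As $K\to\infty$,
\[
T_{\mathrm{iid}}(K,\gamma,\delta)=K\exp\bigl\{-(2+o(1))\sqrt{\gs\log K}\bigr\}.
\]
\end{theorem}

We have $\gs>\gamma$ for every $\gamma>0$, and $\gs\sim2\sqrt\gamma$ as $\gamma\to0$. Hence $T_{\mathrm{mart}}/T_{\mathrm{iid}}$ grows faster than any power of $\log K$. The CS in the upper bound is tuned to $\gamma$, and we do not claim that it is convex.

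\subsection{Other Bounded Vectors}
\label{sec:general}
The upper bounds use only that $\Xv_t\in[0,R]^K$ for some $R\ge K$, and that its coordinates have conditional mean at most $1$ under the null. They therefore apply to any $K$ bounded streams of e-values, with arbitrary dependence between the streams. They also apply to observations in a polytope $\{\yv:f_j(\yv)\ge0,\ j\in[K]\}$ with affine $f_j$, by setting $X_{tj}=f_j(\Yv_t)/f_j(\mv)$. For the cube $[0,1]^d$, this gives $K=2d$, and the benchmark $\Gamma$ ranges over all admissible linear bets.

\section{Concluding Remarks}
\label{sec:conclusion}
We have determined how soon a CS for probability vectors can exclude a wrong mean in the worst case, measured against the best constant bettor. For $\gamma$ between $1/\log K$ and $\log K$, the answer is \eqref{eq:T} up to powers of $\log K$. It is governed by repeated wins of individual horses, rather than by the time needed to learn a portfolio.

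The results have limits. The exclusion time concerns each given candidate, and does not bound the diameter of the CS. The logarithmic factors are large, so we make no claim about moderate $K$. The lower bounds use a candidate with many small entries, and the minimax time for a prescribed, nearly uniform candidate remains open. Finally, we do not know how to evaluate \eqref{eq:parlay} in polynomial time for general $r$, so our efficient guarantee is the fixed-level one of Proposition~\ref{prop:coord}.

\appendix
\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:parlay}}
We need two lemmas. The first extracts a homogeneous horse race from an arbitrary market. It uses the law of the data, but only in the analysis.

\begin{lemma}
\label{lem:race}
Let $\Xv$ be a random vector in $[0,\infty)^K$ with $\E\min\{\bv^\top\Xv,M\}\ge g>0$ for some $\bv\in\Delta^{K-1}$. For $\varepsilon\in(0,1)$, let
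\[
g_1=(1-\varepsilon)g,\qquad h=\frac{M(1+\log K)}{\varepsilon g}.
\]
There is a set $J\subseteq[K]$ of size $s\ge1$ with the following property. For every $0<p\le1/(sh)$, a random vector $\tilde\Xv$ can be defined jointly with $\Xv$ so that:
\begin{enumerate}[label=(\roman*)]
\item $\E[\tilde\Xv\mid\Xv]\le\Xv$ coordinatewise;
\item $\tilde\Xv=(g_1/p)\ev_j$ with probability $p$ for each $j\in J$, and $\tilde\Xv=\mathbf0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\Xv$, select horse $j$ with probability $b_jX_j/\max\{M,\bv^\top\Xv\}$, and no horse with the remaining probability. Let $p_j$ be the unconditional probability of selecting $j$. Then
\[
\sum_jp_j=\frac{\E\min\{\bv^\top\Xv,M\}}M\ge\frac gM.
\]
Call $j$ \emph{good} if $p_j>g_1b_j/M$. The other horses have total probability at most $g_1/M$, so the good ones have at least $\varepsilon g/M$.

Sort the good horses so that $p_{(1)}\ge p_{(2)}\ge\cdots$. Some $s$ has $p_{(s)}\ge1/(sh)$, since otherwise their total would be less than $(1+\log K)/h=\varepsilon g/M$. Let $J$ consist of the first $s$ good horses.

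When $j\in J$ is selected, keep it with probability $p/p_j$ and set $\tilde\Xv=(g_1/p)\ev_j$. In all other cases, set $\tilde\Xv=\mathbf0$. This gives (ii). For $j\in J$,
\[
\E[\tilde X_j\mid\Xv]\le\frac{b_jX_j}M\cdot\frac p{p_j}\cdot\frac{g_1}p\le X_j,
\]
which gives (i).
\end{proof}

\begin{lemma}
\label{lem:wealth}
Let $\Xv_1,\dots,\Xv_n$ be i.i.d.\ and satisfy the conclusion of Lemma~\ref{lem:race} with parameters $s$, $g_1$ and $h\ge1$. If
\[
n\ge Chk^2\max\{s^{1-1/k}r^{1/k},r\},
\]
then with probability at least $0.98$,
\[
E_{n,k,r}\ge\frac12\Bigl(\frac{sg_1^k}{10K}\Bigr)^r.
\]
\end{lemma}

\begin{proof}
Let $\nu_0=3k(1600r/s)^{1/k}$. Put $\nu=\nu_0$ if $\nu_0\le k$, and $\nu=1600k^2\max\{1,r/s\}$ otherwise. In the second case, $1\le4800(r/s)^{1/k}$. So in both cases
\[
\nu\le Ck^2\max\{(r/s)^{1/k},r/s\},
\]
and the assumption gives $p:=\nu/n\le1/(sh)$. It also gives $n\ge\max\{k^2,kr\}$.

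Apply Lemma~\ref{lem:race} with this $p$, independently in each round. Let $\tilde E$ be \eqref{eq:parlay} evaluated on $\tilde\Xv_1,\dots,\tilde\Xv_n$, and let $\theta=(sg_1^k/(10K))^r$. Each product in \eqref{eq:parlay} uses a round at most once, so
\[
E_{n,k,r}\ge\E[\tilde E\mid\Xv_1,\dots,\Xv_n]\ge\theta\,\P\{\tilde E\ge\theta\mid\Xv_1,\dots,\Xv_n\}.
\]
By Markov's inequality, it suffices to show that $\P\{\tilde E<\theta\}\le0.01$.

Let $N_j$ be the number of rounds won by $j\in J$ in the rounded race. A \emph{winning parlay} is a horse together with an ordered $k$-tuple of distinct rounds that it wins. We claim that the following holds with probability at least $0.99$: after any choice of fewer than $r$ disjoint winning parlays, at least $s\nu^k/10$ winning parlays remain on the unused rounds. Given the claim, counting tickets one parlay at a time yields
\[
\tilde E\ge\frac{(s\nu^k/10)^r(g_1/p)^{kr}}{K^rn^{kr}}=\theta.
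\]

\emph{Case $\nu_0\le k$.} Let $\phi(N)=\min\{(N)_k,(3k)^k\}$ and $\Psi=\sum_{j\in J}\phi(N_j)$. Then
\[
\E\phi(N_j)\ge\E\bigl[(N_j)_k\mathbf1\{N_j\le3k\}\bigr]=(n)_kp^k\,\P\{\Bin(n-k,p)\le2k\}\ge\frac{\nu^k}4.
\]
Here we used $n\ge k^2$, and Markov's inequality with $np\le k$. Hence $\E\Psi\ge s\nu^k/4=400r(3k)^k$.

Nondecreasing functions of distinct multinomial counts have nonpositive covariance \citep{JP83}. Thus $\Var\Psi\le(3k)^k\E\Psi$, and $\Psi\ge\E\Psi/2$ with probability at least $0.99$. Fewer than $r$ parlays involve fewer than $r$ horses. The other horses still offer at least $\Psi-r(3k)^k\ge s\nu^k/10$ winning parlays.

\emph{Case $\nu_0>k$.} The total $\sum_jN_j$ is binomial with mean $s\nu\ge1600k^2$. By Chebyshev's inequality, it is at least $s\nu(1-\frac1{4k})$ with probability at least $0.99$. The chosen parlays use at most $rk$ rounds. Since $(N)_k\ge(N-k)_+^k$ and the right side is convex in $N$, the number of remaining winning parlays is at least
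\[
s\Bigl(\nu-\frac\nu{4k}-\frac{rk}s-k\Bigr)^k\ge s\nu^k\Bigl(1-\frac1{2k}\Bigr)^k\ge\frac{s\nu^k}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parlay}]
The weights $w_{ik}$ sum to $1$, so (a) follows from Ville's inequality. At any time, the wealth of a ticket is a nonnegative multiple of a monomial in $1/m_1,\dots,1/m_K$. Such a function is convex in $\mv$, which gives (b).

For (c), let $g=e^\gamma$ and $M=g(1+\log R)$. For $0\le z\le R$, we have $\min\{z,M\}/g\ge1+\log(z/g)$. The Kelly portfolio $\bv$ therefore satisfies
\begin{equation}
\label{eq:trunc}
\E\min\{\bv^\top\Xv_1,M\}\ge e^\gamma.
\end{equation}
Apply Lemma~\ref{lem:race} with $\varepsilon=1/(4\log^2R)$. Then
\begin{equation}
\label{eq:params}
h\le C\log^4R,\qquad\log g_1\ge\frac1{2\log K}.
\end{equation}
Let $k$ be the least positive integer with $sg_1^k\ge10e^2K$. By \eqref{eq:params}, $k\le C\log^2R$. Put $S=\max\{s^{1-1/k}L^{1/k},L\}$.

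Since $1\le r_{ik}/L\le C(1+\log(ik)/L)$, Lemma~\ref{lem:wealth} applies to epoch $i$ as soon as
\begin{equation}
\label{eq:epoch}
2^i\ge CS\log^8R\,\Bigl(1+\frac{\log(ik)}L\Bigr).
\end{equation}
With probability at least $0.98$, the wealth at the end of that epoch is then at least $w_{ik}e^{2r_{ik}}/2\ge1/\delta$.

Condition \eqref{eq:epoch} holds whenever $2^i\ge C_1S\log^9R$, for a large absolute constant $C_1$. Indeed, if $\log i\le L+\log R$, its last factor is at most $C\log R$. Otherwise $S\le\max\{K,L\}\le i$ and $R\le i$, so its right side is at most $Ci^{10}$, which is below $2^i$ when $C_1$ is large.

The epochs are independent and their lengths double. Summing a geometric series gives
\begin{equation}
\label{eq:S}
\E_P\tau_\mv\le CS\log^9R\le C(s+L)\log^9R.
\end{equation}
This bound uses only the conclusion of Lemma~\ref{lem:race} and \eqref{eq:params}.

It remains to compare $S$ with $\T$. If $k=1$, then $S=L\le\T$. If $k\ge2$, the minimality of $k$ and $\varepsilon k\le C$ give
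\[
s\le10e^2Kg_1^{-(k-1)}\le CKe^{-(k-1)\gamma}.
\]
The terms $0$ and $k-1$ of \eqref{eq:T} now show that $S\le C\T$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:up} and~\ref{prop:coord}}
\begin{proof}[Proof of Proposition~\ref{prop:up}]
Let $\Yv_t$ be constant, with first coordinate $e^\gamma/K$ and all others equal. Horse $1$ pays $e^\gamma$ and the others pay at most $1$, so the Kelly rate is $\gamma$. Under the Dirichlet prior,
\[
\E b_1^l\le\frac12\cdot\frac32\cdots\Bigl(l-\frac12\Bigr)\Bigl(\frac2K\Bigr)^l.
\]
For $t<\frac38Ke^{-\gamma}$, the UP wealth is therefore at most
\[
\E\exp(te^\gamma b_1)\le(1-2te^\gamma/K)^{-1/2}<2\le1/\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coord}]
Take $s$, $g_1$ and $h$ as in the proof of Theorem~\ref{thm:parlay}. Let $k$ be the least positive integer with $sg_1^k\ge20Kk(k+1)/\delta$. By \eqref{eq:params}, $k\le C_\delta'\log^2R$. If $k\ge2$, minimality gives $s=O_\delta(k^2Ke^{-(k-1)\gamma})$. So in all cases
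\[
hk^2s^{1-1/k}=O_\delta(\T\log^{12}R).
\]
Lemma~\ref{lem:wealth} with $r=1$ then gives $E_{n,k,1}\ge k(k+1)/\delta$ with probability at least $0.98$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:regimes}}
\label{app:lower}
In this subsection $K$ is large, and
\[
\lambda=\log K,\qquad\varepsilon=\lambda^{-2},\qquad g=e^{\gamma+4\varepsilon},\qquad h=\lambda^6.
\]
We identify a payoff vector $\xv\in[0,K]^{K-1}$ with the observation
\[
\yv(\xv)=\Bigl(K^{-3}\xv,\ 1-K^{-3}\sum_jx_j\Bigr)\in\Delta^{K-1}.
\]
Against $\mv^\circ$, horse $j<K$ then pays $x_j$. Write $\tau=\tau_{\mv^\circ}$.

\begin{lemma}
\label{lem:embed}
Let $n\le K$, and let the payoff vectors have conditional mean at most $1$ in each coordinate. Every martingale-valid CS has $\P\{\tau\le n\}\le2\delta$. If the payoff vectors are i.i.d., the same holds for every i.i.d.-valid CS.
\end{lemma}

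\begin{proof}
Let $\rho=(K-1)/K^3$, and let $\bar\yv$ be the conditional mean of the next observation. Since $m_K^\circ=1-\rho$, we have $(1-\rho)\bar\yv\le\mv^\circ$. Hence
\[
\yv'=\frac{\mv^\circ-(1-\rho)\bar\yv}\rho\in\Delta^{K-1}.
\]
In each round, replace the observation by $\yv'$ with probability $\rho$. In the i.i.d.\ case, do so independently in every round. In the general case, output $\mv^\circ$ forever after the first replacement.

The new process has conditional mean $\mv^\circ$, so it excludes $\mv^\circ$ with probability at most $\delta$. On an independent event of probability $(1-\rho)^n\ge1/2$, it agrees with the original process for $n$ rounds.
\end{proof}

\begin{lemma}
\label{lem:growth}
Let $\gamma\le\lambda$, $s\ge2h$ and $a=sg/h\le K$. Suppose that the payoffs of the first $K-1$ horses are independent and lie in $\{0,a\}$, and that at least $s/2$ of them have mean $g$. Then the Kelly rate against $\mv^\circ$ is at least $\gamma$.
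\end{lemma}

\begin{proof}
The number $N$ of winners among the horses of mean $g$ is binomial, with $\E N\ge h/2$. Keep a fraction $\varepsilon$ in cash and spread the rest evenly over these horses. The return is $\varepsilon+(1-\varepsilon)gN/\E N$.

By the Chernoff bound, $N\ge(1-\varepsilon)\E N$ except with probability $e^{-\lambda^2/4}$. On that event, the log return is at least $\gamma+\varepsilon$. It is always at least $\log\varepsilon$. For large $K$, its expectation is thus at least $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T$ be the supremum in the theorem, which we may assume finite, and let $n=\lceil2T\rceil\le3T$. Then $\P\{\tau\le n\}\ge1/2$ under every law with Kelly rate at least $\gamma$. We bound each term of \eqref{eq:T} in terms of $n$.

\emph{The term $k=0$.} Let $\yv$ have $y_1=e^\gamma m_1^\circ$, with its other coordinates proportional to those of $\mv^\circ$. The constant observation $\yv$ has Kelly rate $\gamma$. Since $\yv\le e^\gamma\mv^\circ$, some law with mean $\mv^\circ$ gives $\yv$ probability at least $e^{-\gamma}$. Validity implies $e^{-\gamma n}/2\le\delta$, so
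\begin{equation}
\label{eq:k0}
n\ge cL/\lambda.
\end{equation}
As $\T\le\max\{K,L\}$, we may now assume that $n\le K$.

\emph{The terms $k\ge1$.} Terms with $k\gamma>\lambda$ are at most $L$, so let $k\le\lambda/\gamma\le\lambda^2$. Put
\[
\pi=\frac{g^{-k}}{2e(k+1)},\qquad s=\pi(K-1),\qquad a=\frac{sg}h,\qquad\mu_0=\frac k{k+1}.
\]
Then $a\le K$ and $s\ge cKe^{-k\gamma}/\lambda^2$. If $s<2h$, the $k$th term is at most $C\lambda^8L$, and \eqref{eq:k0} suffices. So assume that $s\ge2h$.

Give each horse $j<K$ an independent random mean, equal to $g$ with probability $\pi$ and to $\mu_0$ otherwise. Given these means, the payoffs lie in $\{0,a\}$ and are independent across horses and rounds. Let $Q$ be the resulting mixture law of $n$ rounds. With probability at least $0.98$, at least $s/2$ horses have mean $g$. Lemma~\ref{lem:growth} then gives
\[
Q\{\tau\le n\}\ge0.49.
\]

Under $Q$, the horses remain independent given the past. Let $\bar\mu_j\in[\mu_0,g]$ be the posterior mean of horse $j$. Losses favor the mean $\mu_0$. So after $l\le k-1$ wins, the posterior odds $o$ of the mean $g$ satisfy
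\[
o\,(g-1)\le2\pi\Bigl(\frac g{\mu_0}\Bigr)^{l}g\le2e\pi g^k=1-\mu_0.
\]
In other words, $\bar\mu_j\le1$ until horse $j$ has won $k$ times.

Define $P'$ as the law under which, given the past, the horses win independently with probabilities $\min\{\bar\mu_j,1\}/a$. Lemma~\ref{lem:embed} gives $P'\{\tau\le n\}\le2\delta\le0.1$. The data processing inequality then yields
\[
D(Q\,\|\,P')\ge cL.
\]

We next bound this divergence by the chain rule. Horse $j$ contributes in a round only if it has already won $k$ times, and it then contributes at most $(g/a)\log g$. The probability that it wins $k$ of the $n$ rounds is at most $(n/a)^k(\pi g^k+1)\le2(n/a)^k$. Therefore
\[
D(Q\,\|\,P')\le2(K-1)g\log g\,\Bigl(\frac na\Bigr)^{k+1}=4e(k+1)\log g\cdot s\Bigl(\frac{nh}s\Bigr)^{k+1}.
\]
Since $(k+1)\log g\le C\lambda$, the two bounds give
\[
n\ge\frac c{h\lambda}\,s^{\frac k{k+1}}L^{\frac1{k+1}}\ge\frac c{\lambda^9}\bigl(Ke^{-k\gamma}\bigr)^{\frac k{k+1}}L^{\frac1{k+1}}.\qedhere
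\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
From \eqref{eq:T},
\[
\log\frac K\T=\min_{k\in\{0,1,2,\dots\}}\Bigl\{\frac{\log K+\gamma-\log L}{k+1}+(k+1)\gamma\Bigr\}-2\gamma.
\]
For fixed $\gamma$ and $L$, this is $2\sqrt{\gamma\log K}+O(1)$, which gives (a). Part (b) follows by substituting $e^\gamma=K^\beta$ in \eqref{eq:T}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}
Let $\lambda=\log K$, and let $q_k(z)$ be the Chebyshev polynomial of the first kind of degree $k$, evaluated at $2z-1$. We use the following standard facts.
\begin{itemize}
\item On $[0,1]$, we have $|q_k|\le1$, and $q_k(z_i)=(-1)^i$ at points $1=z_0>\dots>z_k=0$.
\item For $z\ge1$, the function $q_k(z)=\cosh(k\arccosh(2z-1))$ is nondecreasing and at least $z^k$.
\item The absolute values of the coefficients of $q_k$ sum to $|q_k(-1)|\le6^k$.
\end{itemize}

\subsubsection{Lower bound}
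Take $g$ and $h$ as in Appendix~\ref{app:lower}, and let $k=\lfloor\sqrt{\lambda/\gs}\rfloor$. Lagrange interpolation gives numbers $c_i$ of sign $(-1)^i$ such that $f(g)=\sum_ic_if(z_i)$ for every polynomial $f$ of degree at most $k$. In particular, $\sum_ic_i=1$ and $\sum_i|c_i|=q_k(g)$.

Let $\pi=2/(q_k(g)+1)$. Let $\nu_0$ put mass $\pi c_i$ on $z_i$ for even $i$. Let $\nu_1$ put mass $\pi$ on $g$, and mass $\pi|c_i|$ on $z_i$ for odd $i$. These are probability measures with the same first $k$ moments.

Put $s=\pi(K-1)$ and $a=sg/h$. For large $K$, we have $s\ge2h$ and $a\le K$. Define $Q_0$ and $Q_1$ like $Q$ in Appendix~\ref{app:lower}, with the means drawn from $\nu_0$ and $\nu_1$, respectively.

Given an i.i.d.-valid CS, choose $n$ as in the proof of Theorem~\ref{thm:lower}. We may assume that $n\le K$. Lemmas~\ref{lem:embed} and~\ref{lem:growth} give $Q_0\{\tau\le n\}\le0.1$ and $Q_1\{\tau\le n\}\ge0.49$.

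A horse of mean $z$ wins exactly the rounds in $B\subseteq[n]$ with probability
\[
\sum_{B\subseteq B'\subseteq[n]}(-1)^{|B'\setminus B|}(z/a)^{|B'|}.
\]
The terms with $|B'|\le k$ have equal integrals under $\nu_0$ and $\nu_1$. If $2nh/s\le1$, summing the remaining terms over $B$ and over the horses gives
\[
0.39\le d_{\mathrm{TV}}(Q_0,Q_1)\le K\sum_{l>k}\binom nl\Bigl(\frac{2g}a\Bigr)^l\le K\Bigl(\frac{2nh}s\Bigr)^{k+1}.
\]
So in every case $n\ge\frac s{2h}(0.39/K)^{1/(k+1)}$. Since $s=K\exp\{-(1+o(1))k\gs\}$, this is the claimed lower bound.

\subsubsection{Upper bound}
Fix $\eta\in(0,1)$, and let
\[
n=\Bigl\lceil K\exp\bigl\{-(2-\eta)\sqrt{\gs\lambda}\bigr\}\Bigr\rceil,\qquad H=e^{\sqrt\lambda}.
\]
For large $K$, we construct an i.i.d.-valid CS with worst-case expected exclusion time $O(n\lambda^9)$. Letting $\eta\to0$ then completes the proof. All $o(1)$ terms below are uniform in $P$ and $\mv$.

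\paragraph{Construction.}
Call round $t$ \emph{large} if $\sum_jX_{tj}>KH$. Let $\Xv_t'$ be $\mathbf0$ in large rounds and $\Xv_t$ otherwise. Call a pair $(a,k)$ \emph{admissible} if
\[
a/n\in\{2,4,8,\dots\},\qquad1\le k\le\lambda^{2/3},\qquad(a/n)^k\le K^{1-\eta/2}.
\]
There are $O(\lambda^2)$ such pairs. For each, let $U_{tj}=\min\{X_{tj}',a\}$ and $u_j=\E U_{tj}$. Writing $q_k(z)=\sum_lq_{kl}z^l$ and $A_0=1$, define
\[
Z_{a,k}=\sum_{j=1}^K\sum_{l=0}^kq_{kl}A_l(U_{1j},\dots,U_{nj}),\qquad\text{so that}\quad\E Z_{a,k}=\sum_jq_k(u_j).
\]
At time $n$, discard $\mv$ if one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item more than $2n/H$ rounds were large;
\item $\sum_{t\le n}U_{tj}\ge\lambda^2a/2$ for some $j$ and some admissible pair;
\item $Z_{a,k}\ge2K$ for some admissible pair.
\end{enumerate}
Afterwards, run the parlay CS at level $\delta/2$ on the later observations.

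\paragraph{A variance bound.}
Let $\bar u_j=\max\{u_j,1\}$. We show that for every admissible pair with $\max_ju_j\le\lambda^2a/n$,
\begin{equation}
\label{eq:var}
\Var Z_{a,k}\le K^{1-\eta/2+o(1)}\sum_j\bar u_j^k.
\end{equation}
Expanding around the means gives
\[
Z_{a,k}=\sum_j\sum_{l=0}^kd_{jl}\,A_l(U_{1j}-u_j,\dots,U_{nj}-u_j),\qquad d_{jl}=\frac{q_k^{(l)}(u_j)}{l!},
\]
where $|d_{jl}|\le12^k\bar u_j^{k-l}$. Let $\Sigma$ be the covariance matrix of $(U_{1j})_j$, and let $G\succeq\Sigma$ be its second-moment matrix. Centered products over different sets of rounds are orthogonal. Together with the Schur product theorem, this gives
\[
\Var Z_{a,k}=\sum_{l=1}^k\binom nl^{-1}\sum_{j,j'}d_{jl}d_{j'l}(\Sigma_{jj'})^l\le\sum_{l=1}^k\binom nl^{-1}\sum_{j,j'}d_{jl}d_{j'l}(G_{jj'})^l.
\]
The two truncations imply $0\le G_{jj'}\le au_j$ and $\sum_{j'}G_{jj'}\le KHu_j$. Using $2|d_{jl}d_{j'l}|\le d_{jl}^2+d_{j'l}^2$ and $\binom nl\ge(n/k)^l$, we obtain
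\[
\Var Z_{a,k}\le\frac{KH}a144^k\sum_{l=1}^k\sum_j\bar u_j^{2k-l}\Bigl(\frac{ka}n\Bigr)^l\le\frac{KH}a\,k\,(144\lambda^2)^k\Bigl(\frac an\Bigr)^k\sum_j\bar u_j^k.
\]
The factors in front of $(a/n)^k$ are $K^{o(1)}$, which proves \eqref{eq:var}.

\paragraph{Validity.}
Suppose that $\mv$ is the true mean. A round is large with probability at most $1/H$, and every $u_j$ is at most $1$. By Chernoff and union bounds, (i) and (ii) have probability $o(1)$. For (ii), note that $\sum_tU_{tj}/a$ is a sum of independent $[0,1]$-valued terms with total mean at most $1$.

Moreover, $\E Z_{a,k}\le K$, so \eqref{eq:var} gives $\P\{Z_{a,k}\ge2K\}\le K^{-\eta/2+o(1)}$. For large $K$, the total error probability at time $n$ is therefore below $\delta/2$.

\paragraph{Exclusion time.}
Let $\Gamma(P,\mv)\ge\gamma$ and $R\le K^3$. By Theorem~\ref{thm:parlay}, the second stage takes expected time $O(K\lambda^9)$, independently of the first. Since $n=K^{1-o(1)}$, it suffices to show one of two things: either the first stage fails with probability at most $K^{-\eta/2+o(1)}$, or the second stage takes expected time $O(n\lambda^9)$.

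If a round is large with probability at least $4/H$, then (i) holds except with probability $e^{-n/(2H)}$. Otherwise, with $M=e^\gamma(1+\log R)$, inequality \eqref{eq:trunc} gives
\[
\E\min\{\bv^\top\Xv_1',M\}\ge e^\gamma-4M/H.
\]
Apply Lemma~\ref{lem:race} to $\Xv_1'$ with $\varepsilon=\lambda^{-2}$. We obtain a set $J$ of size $s$, with $g_1=e^\gamma-o(1)$ and $h=O(\lambda^4)$. Its conclusion also holds for $\Xv_1\ge\Xv_1'$. If $s\le n$, then \eqref{eq:S} bounds the expected time of the second stage by $O(n\lambda^9)$.

Suppose finally that $s>n$, and put $x=\log(K/s)\in[0,2\sqrt{\gs\lambda}]$. Let $a$ be the least number of the form $2^in$ that is at least $g_1sh$. Let $k$ be the least integer with $s\,q_k(g_1)\ge5K$. Then
\[
k\le\frac x{\gs}+o(\sqrt\lambda),\qquad\log\frac an=(2-\eta)\sqrt{\gs\lambda}-x+o(\sqrt\lambda).
\]
Maximizing the product over $x$ gives
\[
k\log\frac an\le\Bigl(1-\frac\eta2\Bigr)^2\lambda+o(\lambda),
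\]
so $(a,k)$ is admissible for large $K$.

With $p=1/(sh)$, the rounded payoff in Lemma~\ref{lem:race} is at most $a$. Thus $\E[\tilde X_j\mid\Xv_1']\le U_{1j}$, and $u_j\ge g_1$ for every $j\in J$. Since $q_k\ge-1$ on $[0,\infty)$,
\[
\E Z_{a,k}\ge s\,q_k(g_1)-K\ge4K.
\]

If some $u_j$ exceeds $\lambda^2a/n$, then (ii) holds except with probability $e^{-\lambda^2/8}$. Otherwise \eqref{eq:var} applies. Since $\bar u_j^k\le q_k(u_j)+2$, Chebyshev's inequality gives
\[
\P\{Z_{a,k}<2K\}\le\frac{4K^{1-\eta/2+o(1)}(\E Z_{a,k}+2K)}{(\E Z_{a,k})^2}\le K^{-\eta/2+o(1)}.
\]
This completes the proof. \qed

\end{document}
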